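\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\medskip}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Exact Subspace Clustering at Every Affinity\\ from Linearly Many Points}
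\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noiseless subspace clustering with $n$ random points on each of $L$ unknown $d$-dimensional subspaces. Park, Caramanis and Sanghavi proved that a greedy method clusters such data exactly with $n$ linear in $d$, provided that the affinity between the subspaces is small. We give an algorithm that keeps $n$ linear in $d$ and needs no condition on the affinity. For any distinct subspaces, $n\ge L^{O(1)}d$ points suffice, and the running time is polynomial in all parameters. If the squared affinities are at most $1-\gamma$, the factor $d$ can be replaced by $\gamma^{-2}$ up to logarithms. We also prove that order $\min\{d,\gamma^{-2}\}$ points are necessary. This determines the number of points needed at every affinity, up to a polynomial in $L$ and, in the second regime only, logarithmic factors.
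\end{abstract}

\section{Introduction}

In subspace clustering we observe unlabeled points from a union of linear subspaces, and we must group them by subspace. The model is used for motion segmentation and for images of faces under changing light, among other tasks \cite{vidal}. Its standard statistical version is the semi-random model \cite{sc}, in which the subspaces are fixed arbitrarily and the points on them are random.

A guarantee in this model usually has two hypotheses: each subspace carries enough points, and the subspaces have small affinity. The main theorem of Park, Caramanis and Sanghavi \cite{pcs} is of this kind. Its sampling hypothesis has the right order, namely $n$ linear in $d$, but its bound on the affinity tends to zero as $d$ grows. Later work relaxed the bound to a constant \cite{wlsb}, or removed it at the price of a much larger sample and a running time far from polynomial in $L$ \cite{abbks}.

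{\bf Our contributions:} We prove that {\bf a linear number of points suffices for every arrangement}: {\em (a)} with $n\ge L^{O(1)}d$, a polynomial-time algorithm clusters all points exactly. The bound has no logarithm of $d$ and involves neither the ambient dimension nor the angles between the subspaces. We then find {\bf the trade-off between the two hypotheses}: {\em (b)} a gap $\gamma$ between the squared affinity and one lets us replace $d$ by about $\gamma^{-2}$, even when this is far below $d$, and {\em (c)} no method can do with fewer than order $\min\{d,\gamma^{-2}\}$ points. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{c||c|c|c}
\hline
Algorithm & Affinity condition & Points per subspace & Time\\
\hline
NSN+GSR \cite{pcs} & $\max\aff^2=O\big(\frac{\log n}{\log(dL)\log(ndL)}\big)$ & $d\,(\log L)^{O(1)}$ & polynomial\\
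$K$-subspaces \cite{wlsb} & $\max\aff\le1/2$, and further conditions & $\gtrsim d$, with $d\gtrsim\log^3N$ & polynomial\\
Sum of squares \cite{abbks} & none & $p^{O(1)}f(L)$ & $p^{O(1)}f(L)$\\
\hline
Theorem \ref{thm:main} & none & $L^{O(1)}d$ & polynomial\\
Theorem \ref{thm:gap} & $\max\aff^2\le1-\gamma$ & $L^{O(1)}\gamma^{-2}\log^3N$ & polynomial\\
Theorem \ref{thm:lower} (lower bound) & $\max\aff^2\le1-\gamma$ & $\Omega(\min\{d,\gamma^{-2}\})$ & any\\
\hline
\end{tabular}
\caption{Exact clustering in the semi-random model. There are $N=nL$ points in $\R^p$. The known bound on $f$ is triply exponential.}
\label{tab}
\end{table}

\subsection{Related work}

Soltanolkotabi and Cand\`es \cite{sc} showed that sparse subspace clustering finds correct neighborhoods when the affinity is logarithmically small. Heckel and B\"olcskei \cite{hb} obtained exact clustering by thresholding under a condition of the same type. Park et al.\ \cite{pcs} analyzed Nearest Subspace Neighbor (NSN) followed by Greedy Subspace Recovery (GSR). Wang, Liu, So and Balzano \cite{wlsb} reached constant affinity, at most $1/2$, with the $K$-subspaces method. For two subspaces, Li and Gu \cite{lg} bounded the fraction of misclassified points when $1-\aff^2\gtrsim(\log N/d)^{1/4}$, and observed that fewer than $d$ points can suffice.

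The closest result without an affinity condition is due to Anderson, Bafna, Buhai, Kothari and Steurer \cite{abbks}. It allows unequal dimensions, general covariances and outliers, which we do not. Its sample size and running time are $p^{O(1)}f(L)$. Better bounds are known in codimension one, for mixtures of linear regressions or of hyperplanes \cite{ll18,cls,dk20}. In particular, Cao, Qi and Wang \cite{cqw} recently recovered noiseless mixtures of regressions with polynomial time and sample size, regardless of separation.

We borrow several ideas. Treating first the components that are far apart in Frobenius norm, and then looking for a single separating direction, is the plan of \cite{abbks}. Shrinking the smallest variance in a mixture goes back to \cite{ll18}, and measuring it by a Fourier transform to \cite{cls}. Gaussian weights on a residual, and a least-squares fit that skips empty scales, appear in \cite{cqw}. Our use of moments of order $\log L$ adapts the implicit moment recursion of Liu and Li \cite{liuli} and of Diakonikolas and Kane \cite{dk25}. Their moment matrices have rank at most $L$. Ours do not, and we use positivity and a Hilbert--Schmidt bound instead. Alternating PCA with random removal of points is due to Xu, Caramanis and Mannor \cite{xcm}, spectral projection of mixtures to Vempala and Wang \cite{vw}, and we validate a subspace by counting its points as GSR does.

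\subsection{Notation}

The subspaces are $\cD_1,\dots,\cD_L\subset\R^p$. We write $P_l$ for the orthogonal projector onto $\cD_l$, and $Q_l=I-P_l$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, $\ip{A}{B}=\tr(A^\top B)$, and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. The top-$d$ projector of a symmetric matrix projects onto its $d$ leading eigenvectors. The letters $C$ and $c$ denote positive absolute constants whose values may change.

\section{Algorithms}

We use two algorithms.
\begin{itemize}
\item Greedy Splitting (GS) works for every arrangement. It calls a subroutine, Normal Vector Search (NVS).
\item Profile Comparison (PC) replaces GS when $d$ is large compared with $\gamma^{-2}$.
\end{itemize}
Both first multiply each data point $y_i$ by an independent $\chi_d$ variable. A point on $\cD_l$ then becomes $x_i\sim\cN(0,P_l)$. This section gives the structure of the algorithms. Each step is specified in Appendix~\ref{sec:proofs}, next to its analysis.

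\subsection{Greedy Splitting (GS)}

GS finds one subspace at a time. It keeps a region $\Omega\subset\R^p$ that contains almost all points of some subspaces, called \emph{active}, and almost none of the others. It cuts the region until one active subspace is left. Every estimate uses a new batch of points.

\begin{algorithm}[h]
\caption{One run of Greedy Splitting (GS)}
\begin{algorithmic}
\Require Batches of points, $d$, $L$, the subspaces found so far
\Ensure A candidate for a new subspace
\State $\Omega\gets$ the complement of the subspaces found so far
\Loop
\State Fit a $d$-dimensional subspace to the points in $\Omega$ by trimmed PCA, with residual $R$
\If{$R=0$} \Return the fitted subspace
\ElsIf{$R\ge L^{20}$} compute a quadratic statistic $s(x)$ by a spectral step \Comment{Step 4}
\Else{} compute $u$ by NVS and set $s(x)=\log\max\{|\ip ux|,1\}$
\EndIf
\State $\Omega\gets\Omega\cap\{s\le\tau\}$ for a random threshold $\tau$ \Comment{Step 2}
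\EndLoop
\end{algorithmic}
\end{algorithm}

The cuts are allowed to misplace points, and exactness is restored by trimmed PCA. This is what keeps $n$ linear in $d$. Every estimate needs accuracy only $L^{-O(1)}$, and the number of estimates depends only on $L$.

\subsection{Normal Vector Search (NVS)}

When the active subspaces are close to each other, we look for a vector $u$ whose projection is short on one of them and very long on another. NVS repeatedly subtracts from $u$ an estimate of its short projection, and then doubles $u$. The estimate comes from high-order moments. These can be computed only if we also hold a rough approximation of the subspace in question, so NVS maintains one.

\begin{algorithm}[h]
\caption{Normal Vector Search (NVS)}
\begin{algorithmic}
\Require Batches of points, $\Omega$, the output of trimmed PCA
\Ensure A vector $u$
\State Find a rank-$d$ projector $H$ with $\min_l\|H-P_l\|_F^2=O(\log L)$ \Comment{Step 7}
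\State Choose a starting vector $u$ \Comment{Step 9}
\For{$2L^5$ rounds}
\State Generate candidates $(H',v)$, where $v$ estimates the short projection of $u$ \Comment{Step 6}
\State $(H,u)\gets(H',2(u-v))$ for a candidate that passes a Fourier test \Comment{Step 8}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Profile Comparison (PC)}

PC decides separately for each pair $i\ne j$ whether the two points share a subspace. It draws disjoint random sets $\mathcal R$ and $\mathcal S$ of $m$ other points each. The \emph{profile} of $x$ is the vector $\psi(x)=(\ip{y_r}{x}^2)_{r\in\mathcal R}$. Let $\Pi$ project onto the $L$ leading left singular vectors of the matrix with columns $\psi(x_s)$, $s\in\mathcal S$. PC joins $i$ and $j$ if $\|\Pi\psi(x_i)-\Pi\psi(x_j)\|\le\frac{\gamma}{2}\sqrt{m/(8L)}$.

\section{Theoretical results}

We assume that $L\ge2$ and $d$ are known. Running time counts operations on real numbers, as described in Appendix~\ref{sec:impl}.

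\subsection{Statistical models}

In the \emph{semi-random model}, $\cD_1,\dots,\cD_L$ are arbitrary distinct $d$-dimensional subspaces of $\R^p$. We draw $n$ independent uniform unit vectors from each, and observe the $N=nL$ points in random order. In the \emph{fully random model} the subspaces are themselves independent and uniform. The affinity is defined by
\[
\aff(l,l')^2=\tr(P_lP_{l'})/d,\qquad \max\aff=\max_{l\ne l'}\aff(l,l').
\]
Clustering is \emph{exact} if it returns the true partition of all $N$ points.

\subsection{Main theorems}

Our first theorem has no hypothesis on the position of the subspaces.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. In the semi-random model, let $0<\delta<1/2$ and
\[
n\ge L^C\big(d+\log(1/\delta)\big).
\]
Then, with probability at least $1-\delta$, GS recovers every subspace and clusters the points exactly. Its running time is a fixed polynomial in $N$ and $p$.
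\end{theorem}

Compare this with \cite[Theorem 3.2]{pcs}, which assumes that $n$ is polynomial in $d$ and that
\[
\frac nd>C\Big(\log\frac{ne}{d\delta}\Big)^2,\qquad \max\aff^2<\frac{c\log n}{\log(dL/\delta)\,\log(ndL/\delta)}.
\]
For fixed $L$, Theorem~\ref{thm:main} keeps the order of the first condition and drops the second. It also gives failure probability $e^{-d}$ at a constant ratio $n/d$. In the fully random model it applies for every $d<p$, whereas \cite[Theorem 3.1]{pcs} needs $d/p<c\log n/\log(ndL/\delta)$.

If the affinity stays away from one, fewer points are enough.

\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ with the following property. In the semi-random model, suppose that $\max\aff^2\le1-\gamma$ for a known $\gamma>0$. Let $0<\delta<1/2$ and
\[
n\ge L^C\gamma^{-2}\log^3(N/\delta).
\]
Then GS or PC, chosen according to $d$, clusters the points exactly in polynomial time with probability at least $1-\delta$.
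\end{theorem}

The dependence on $d$ in the first theorem and on $\gamma$ in the second cannot be improved, apart from the logarithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge100$, $0<\gamma\le1/100$ and $2\le n\le c\min\{d,\gamma^{-2}\}$. For every algorithm there are two $d$-dimensional subspaces with $\aff^2\le1-\gamma$ on which it fails to cluster exactly with probability at least $1/3$.
\end{theorem}

We do not determine the best power of $L$. The exponent $C$ given by our proof is large, and GS is not proposed as a practical replacement for NSN. When the affinity is small and $L$ is large compared with $n$, the theorem of \cite{pcs} covers cases that ours do not.

\appendix

\section{Discussion on implementation issues}\label{sec:impl}

The subspaces may be arbitrarily close, so we work with exact real numbers. We allow arithmetic, comparisons, elementary functions, Gaussian and uniform random numbers, and eigendecompositions at polynomial cost. Polynomials of high degree are stored as arithmetic circuits and are never expanded. A subroutine is stopped if it exceeds its budget of time or batches.

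NVS also computes Frobenius projections onto a set $\{0\preceq W\preceq I:\ip{W}{G}\le t\}$ with a known strictly feasible point. The projection of $B$ is obtained by clipping the eigenvalues of $B-\mu G$ to $[0,1]$, for a scalar multiplier $\mu\ge0$. Bisection on $\mu$ gives a feasible point within any inverse-polynomial distance of the projection. This error is absorbed by the constants below.

\section{Proofs}\label{sec:proofs}

\subsection{Proof outline}

We begin by reducing Theorem~\ref{thm:main} to the construction of one separating statistic. In the proof of that theorem, and in GS, we replace $L$ by $\max\{L,L_0\}$ and treat it as an upper bound on the number of subspaces. The absolute constant $L_0$ is chosen last. We put $\Lambda=\log L$ and write $\poly$ for $L^{O(1)}$. Constants hidden in $O(\cdot)$ or $\poly$ may depend on constants in the hypotheses of a statement, but never on $d$, $p$ or the subspaces. Under $\E_l$ and $\Pr_l$, the vectors $x\sim\cN(0,P_l)$ and $z\sim\cN(0,I_p)$ are independent.

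We say that we can \emph{guess} an object if a randomized polynomial-time procedure, using $\poly$ batches, outputs it with probability at least $1/\poly$. A bounded number of successive guesses is again a guess. Repeating a guess $\poly$ times gives a list that contains a correct output with probability $1-e^{-L}$.

\step{Step 1: One subspace at a time}

Almost surely, any $d+1$ points that do not all come from one subspace are linearly independent. Indeed, any $j$ of their subspaces, counted with repetition, span at least $j$ dimensions. Rado's theorem then gives independent representatives, so some minor is a nonzero polynomial in the points. Hence a $d$-dimensional candidate is a true subspace exactly when it contains $d+1$ data points. Almost surely no point lies on two true subspaces, so the subspaces determine the partition.

It therefore suffices to show that one run of GS returns a new true subspace with probability at least $1/2$. We repeat runs to amplify this.

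\step{Step 2: Cutting with a separating statistic}

A region $\Omega$ \emph{isolates} a nonempty index set $\cA$ if $\Pr_l(\Omega)\ge1-e^{-L}$ for $l\in\cA$ and $\Pr_l(\Omega)\le e^{-L}$ for $l\notin\cA$. Unless stated otherwise, $l$ and $l'$ range over $\cA$.

Call a statistic $s(x)$ \emph{separating} if there are numbers $m_l$ with $\Pr_l(|s-m_l|>t)\le2e^{-t}$ for all $t$, and we know an interval of length $L^5$ inside $[\min_lm_l,\max_lm_l]$. Choose $\tau$ uniformly from this interval. With probability at least $1-6L^{-3}$ it is at distance more than $3L$ from every $m_l$. Then each $\Pr_l(s\le\tau)$ is within $2e^{-3L}$ of $0$ or of $1$, and both cases occur.

The initial region isolates the remaining subspaces without error, and the errors of at most $L$ cuts sum to less than $e^{-L}$. So each cut isolates a strictly smaller set. It remains to recover the subspace when $|\cA|=1$, and to find a separating statistic with probability $1-O(L^{-3})$ when $|\cA|\ge2$.

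\subsection{Preliminary lemmas}

We use standard concentration bounds from \cite{ver}. In particular, for a matrix $B$ and $t\ge1$, each of
\begin{equation}\label{eq:gauss}
|z^\top Bz-\tr B|\le C(\|B\|_F\sqrt t+\|B\|t),\qquad \big|\|Bz\|-\|B\|_F\big|\le C\|B\|\sqrt t
\end{equation}
holds with probability at least $1-e^{-t}$. If $B\succeq0$, the term $\|B\|t$ is not needed for the lower tail \cite{lm}. For projectors $P,H$ of equal rank, the nonzero eigenvalues of $(I-H)P(I-H)$ and of $(I-P)H(I-P)$ are the nonzero squared sines of the principal angles. Also $\|P-H\|_F^2=2\|(I-H)P\|_F^2$ and $\|P-H\|=\|(I-H)P\|$. Finally, if $a_l>0$ and $\pi_l=a_l/\sum_{l'}a_{l'}$, the entropy of $\pi$ is at most $\Lambda$, so
\begin{equation}\label{eq:ent}
\textstyle\sum_l\pi_l\log a_l\ge\max_l\log a_l-\Lambda.
\end{equation}

A run reads the data only through the next two lemmas. In both, $\Omega$ isolates $\cA$, and $\xi=1/\poly$ is any prescribed accuracy. The batch is independent of all earlier choices, and contains each data point independently with probability $b/n$. The conclusions fail with probability at most $\delta'$ if $b\ge\poly\cdot(d+\log(1/\delta'))$.

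\begin{lemma}\label{lem:query}
Let $\phi(x,z)$ be a real function with $\E_l|\phi|^{4/3}\le\poly$ for all $l\in\cA$. One batch gives estimates of $\sum_l\E_l\phi$, $\sum_l\E_l\phi x$ and $\sum_l\E_l\phi xx^\top$ with error at most $\xi$ in operator norm. If we know a projector $Y_0$ with $\|P_lY_0\|_F\le\poly$ for all $l\in\cA$, the error $E$ of the last estimate also satisfies $\|EY_0\|_F\le\xi$.
\end{lemma}

\begin{lemma}[Trimmed PCA]\label{lem:pca}
Let $\diam=\max_{l,l'}\|P_l-P_{l'}\|_F$. One batch gives a matrix $\hat\Sigma$ with
\[
\Big\|\hat\Sigma-\sum_lP_l\Big\|\le\xi,\qquad \hat\Sigma\succeq\frac12\sum_lP_l,\qquad R:=\sum_{j>d}\lambda_j(\hat\Sigma)\le3L\,\diam^2.
\]
\end{lemma}

The other lemmas concern reweighted data. For $A\succeq0$ let $\omega(x)=\exp(-x^\top Ax/2)$. Reweighting $\cN(0,P_l)$ by $\omega$ gives $w_l\,\cN(0,\Sigma_l)$, where
\[
w_l=\det(I+P_lAP_l)^{-1/2},\qquad \Sigma_l=P_l(I+P_lAP_l)^{-1}P_l,\qquad 0\preceq P_l-\Sigma_l\preceq P_lAP_l.
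\]
Given known matrices $A$ and $0\preceq\Gamma\preceq I$, the \emph{primal view} is the family $S_l=\Gamma\Sigma_l\Gamma$, and the \emph{dual view} is the family $S_l=\Gamma(I-\Sigma_l)\Gamma$. In both, $0\preceq S_l\preceq I$. Fix a target index $*\in\cA$. A view is \emph{admissible} at a known level $\Theta\in[\Lambda,\poly]$, with constant $\kappa\ge1$, if for all $l$
\[
w_l\le L^\kappa w_*e^{-\Lambda\|S_l\|_F^2/\Theta},\qquad \E_l\omega^2\le\poly\cdot w_*^2,\qquad \tr S_l\le\poly,\qquad \log(1/w_*)\le\poly.
\]
For such a view put $\rho=\frac14\sqrt{\Lambda/\Theta}$ and $T_l=\rho S_l$. We can guess a number in $[L^\kappa w_*,2L^\kappa w_*]$. After dividing $\omega$ and the $w_l$ by it, we have
\begin{equation}\label{eq:norm}
\|T_l\|\le\tfrac14,\qquad w_l\le e^{-16\|T_l\|_F^2},\qquad w_*\ge\tfrac12L^{-\kappa},\qquad \E_l\omega^2\le\poly.
\end{equation}
Let $p_l$ be the density of $\cN(0,I+T_l)$ with respect to $\cN(0,I)$, and let $F=\sum_lw_lp_l$.

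\begin{lemma}\label{lem:density}
Take an admissible view normalized as in \eqref{eq:norm}, any $\xi=1/\poly$, and $a\sim\cN(0,I)$. In polynomial time and with $\poly$ batches we can compute $F(a)$, $\nabla F(a)$ and $\nabla^2F(a)$ within $\xi$ in Frobenius norm, with probability at least $1-\xi$.
\end{lemma}

The gradient of $F$ reveals vectors, and its Hessian reveals matrices. In the next two lemmas, $v$ and $Z$ are not known to the algorithm.

\begin{lemma}\label{lem:vector}
Take a view admissible at level $O(\Lambda)$, a vector $v$ with $vv^\top\preceq S_*$, and a constant $\alpha>0$. We can guess $v$ within distance $\alpha$.
\end{lemma}

\begin{lemma}\label{lem:matrix}
There is an absolute constant $C_1$ with the following property. Take a view admissible with $\kappa=1$ at level $\Theta\ge C_1\Lambda$, and a symmetric $Z$ with $\|Z\|\le1$ and $\|Z\|_F^2\le\Theta$. We can guess a matrix of the form $S+E$, with $S$ and $E$ symmetric and
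\[
\|S\|_F^2\le C_1\Theta,\qquad \ip ZS\ge\ip Z{S_*}-\Theta/400,\qquad \|E\|_1\le C_1\sqrt{\Lambda\Theta}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

Until the final step we assume that every call to Lemma~\ref{lem:query} or \ref{lem:pca} whose hypotheses hold returns a valid answer. The analysis holds whichever valid answers are returned.

\step{Step 3: The residual}

Apply Lemma~\ref{lem:pca} with $\xi=L^{-40}$. Let $H_0$ be the top-$d$ projector of $\hat\Sigma$, and let $Y_0=I-H_0$. Since $P_l\preceq2\hat\Sigma$,
\begin{equation}\label{eq:res}
\|P_l-H_0\|_F^2=2\|P_lY_0\|_F^2\le4R.
\end{equation}
Thus $R=0$ if and only if $|\cA|=1$, and then $H_0$ is the projector we want. Assume from now on that $R>0$. We claim that
\begin{equation}\label{eq:spread}
\sigma^2:=\max_{l,l'}\|(P_l-P_{l'})Y_0\|_F^2\ge R/L^4.
\end{equation}

Let $\bar P$ be the average of the active projectors, and let $\eta=1/(3L)$. Every $(d+1)$-dimensional space meets $\cD_l^\perp$, so $\lambda_{d+1}(\bar P)\le1-1/L$. Hence $\|Y_0\bar PY_0\|\le1-1/L+2\xi\le1-2\eta$. As $\|Y_0(P_l-\bar P)Y_0\|_F\le\sigma$, at most $\sigma^2/\eta^2$ eigenvalues of $Y_0P_lY_0$ exceed $1-\eta$. The same holds for $Q_lH_0Q_l$. Therefore $Q_lY_0Q_l\succeq\eta(Q_l-\Pi)$ for a projector $\Pi$ of rank at most $\sigma^2/\eta^2$. For a pair attaining the diameter,
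\[
\sigma^2\ge\|P_{l'}Q_lY_0\|_F^2\ge\eta\big(\diam^2/2-\sigma^2/\eta^2\big).
\]
So $\diam^2\le24L^2\sigma^2$, and \eqref{eq:spread} follows from $R\le3L\,\diam^2$.

\step{Step 4: A separating statistic when $R\ge L^{20}$}

Let $G$ be a $p\times L^{20}$ standard Gaussian matrix, and let $U=Y_0G/\sqrt R$, with columns $u_i$. By \eqref{eq:res}, \eqref{eq:spread}, the Gaussian operator norm bound and Chebyshev's inequality, with probability $1-O(L^{-3})$,
\[
\max_l\|P_lU\|\le\frac{\sqrt{2R}+2L^{10}}{\sqrt R}\le4,\qquad \max_{l,l'}\|(P_l-P_{l'})U\|_F^2\ge L^{16}/2.
\]
The random matrix $xx^\top U$ has mean $P_lU$ under $\Pr_l$. If $\|Z\|_F=1$, then $s(x)=\ip Z{xx^\top U}$ is, under $\Pr_l$, a Gaussian quadratic form of Frobenius norm at most $4$.

Consider the uniform mixture of the active components. Lemma~\ref{lem:query}, with $\phi=1$, $\ip{u_i}x$ and $\ip{u_i}x\ip{u_j}x$, estimates the mean and the covariance operator of $xx^\top U$ block by block, with total error at most $1$. This operator has an eigenvalue at least $L^{15}/4$. Let $Z$ be the leading unit eigenvector of the estimate. The variance of $s$ within a component is at most $32$, so the means $m_l=\E_ls$ have variance at least $L^{15}/5$. If $\bar m$ is their average, then
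\[
\max_l(m_l-\bar m)\ge\max_l|m_l-\bar m|/L\ge L^6.
\]
We know $\bar m$ within $1$. By \eqref{eq:gauss}, $s/C$ is separating.

\step{Step 5: Views attached to an estimate}

From now on $0<R<L^{20}$. Put $D=4L^{20}$ and
\[
\cK=\{W:\ 0\preceq W\preceq I,\ \ \tr(WY_0)+\tr((I-W)H_0)\le4D\}.
\]
By \eqref{eq:res}, $\cK$ contains every rank-$d$ projector within Frobenius distance $\sqrt D$ of some $P_l$. Let $W'$ be the projection of a symmetric matrix $B+E$ onto $\cK$, and let $X\in\cK$. From $\|W'-X\|_F^2\le\ip{B+E-X}{W'-X}$ we get
\begin{equation}\label{eq:proj}
\|W'-X\|_F^2\le\|B-X\|_F^2+2\ip E{W'-X}.
\end{equation}
The inner product is at most $\|E\|_1$. For symmetric $E$ it is also at most $CD(\|E\|+\|EY_0\|_F)$, because $\|H_0(W'-X)H_0\|_1\le8D$ and $\|W'-X\|_F\le4\sqrt D$.

Fix $W\in\cK$ and write
\[
V=I-W,\quad X_l=P_l-W,\quad c_l=\|X_l\|_F^2,\quad \Delta_l=\max\{\|V^{1/2}X_lV^{1/2}\|_F,\ \|W^{1/2}X_lW^{1/2}\|_F\}.
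\]
The triangle inequality gives $\tr(VP_l)^{1/2}\le\|V^{1/2}H_0\|_F+\|Y_0P_l\|_F\le3\sqrt D$. Likewise $\tr(WQ_l)\le9D$, and $c_l\le18D$. Since all subspaces have dimension $d$,
\begin{equation}\label{eq:linear}
c_l=\|W\|_F^2-d+2\tr(VP_l).
\end{equation}

The identity $P_l^2=P_l$ can be written as $WV=X_l^2+WX_lW-VX_lV$. Since $WV\preceq W$ and $WV\preceq V$,
\[
\tr(WVX_l^2)=\tr(WV\,X_lWX_l)+\tr(WV\,X_lVX_l)\le2\Delta_l^2.
\]
Pairing the identity with $WV$ gives $\|WV\|_F^2\le2\Delta_l^2+2\Delta_l\|WV\|_F$, so $\|WV\|_F\le3\Delta_l$. It follows that both matrices
\begin{equation}\label{eq:blocks}
V^{1/2}P_lV^{1/2}=WV+V^{1/2}X_lV^{1/2},\qquad W^{1/2}Q_lW^{1/2}=WV-W^{1/2}X_lW^{1/2}
\end{equation}
have Frobenius norm at most $4\Delta_l$. In particular $\|P_lVP_l\|_F\le\min\{4\Delta_l,\sqrt{c_l}\}$.

Let $\epsilon\in(0,1)$ be an absolute constant, fixed in Step 6. Say that $*$ is \emph{$\Xi$-exposed} if
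\[
c_l-c_*\ge\epsilon(\Delta_l^2-\Xi)\quad\text{for all }l.
\]
A minimizer of $c_l-\epsilon\Delta_l^2$ is $\Delta_*^2$-exposed. Since $\Delta_l^2\le c_l$, every index $*$ is $(c_*/\epsilon)$-exposed.

Take $A=\beta V$ with $0<\beta\le\epsilon/32$. We use the primal view with $\Gamma=V^{1/2}$ and the dual view with $\Gamma=W^{1/2}$. We have $\|P_l-\Sigma_l\|_F\le4\beta\Delta_l$, so in both views $\|S_l\|_F\le5\Delta_l$. Also $\tr S_l$ and $\log(1/w_*)$ are at most $18D$. Suppose that $*$ is $\Xi$-exposed. Then \eqref{eq:linear} and $t-t^2/2\le\log(1+t)\le t$ give
\begin{equation}\label{eq:weights}
\begin{aligned}
\log(w_l/w_*)&\le-\tfrac\beta4(c_l-c_*)+4\beta^2\Delta_l^2\le\tfrac{\beta\epsilon}8(2\Xi-\Delta_l^2),\\
\log(\E_l\omega^2/w_*^2)&\le-\tfrac\beta2(c_l-c_*)+16\beta^2\Delta_l^2\le\tfrac{\beta\epsilon}2\Xi.
\end{aligned}
\end{equation}

\step{Step 6: Three moves}

\noindent\textbf{Move A.} \emph{Suppose that $*$ minimizes $c_l-\epsilon\Delta_l^2$, and that $\Delta=\Delta_*$ satisfies $\Delta^2\ge K_1\Lambda$ for a large absolute constant $K_1$. We can guess $W'\in\cK$ with $\|W'-P_*\|_F^2\le c_*-2\epsilon\Delta^2$ and $\|W'-W\|_F\le\Delta$.}

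\smallskip
Guess $\Xi\in[\Delta^2,2\Delta^2]$ and take $\beta=4\Lambda/(\epsilon\Xi)$, which is at most $\epsilon/32$ for large $K_1$. By \eqref{eq:weights}, both views are admissible with $\kappa=1$ at level $\Theta=50\Xi$. Use the view that attains the maximum in $\Delta_*$, chosen by a coin toss. Set $Z=\pm\Gamma X_*\Gamma$, with the sign in \eqref{eq:blocks}. Then $\|Z\|\le1$, $\|Z\|_F=\Delta$ and $\|S_*-WV-Z\|_F\le\Delta/8$.

Lemma~\ref{lem:matrix} gives $S+E$ such that $G=S-WV$ satisfies $\ip ZG\ge\Delta^2/2$ and $\|G\|_F^2\le C_2\Delta^2$. Here $C_2\ge1$ is absolute and does not depend on $\epsilon$. Let $W'$ be the projection onto $\cK$ of $W\pm\Gamma(G+E)\Gamma/(2C_2)$, with the same sign. By \eqref{eq:proj},
\[
\|W'-P_*\|_F^2\le c_*-\frac{\Delta^2}{4C_2}+C\Delta\sqrt\Lambda,\qquad \|W'-W\|_F^2\le\frac{\Delta^2}4+C\Delta\sqrt\Lambda.
\]
Fix $\epsilon=1/(10C_2)$, and then take $K_1$ large.

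\medskip
\noindent\textbf{Move B.} \emph{Suppose that $*$ is $O(\Lambda)$-exposed. Let $r>0$ be known and let $\alpha>0$ be a constant. Within distance $\alpha r$, we can guess (i) $P_*\theta$, for any known $\theta$ with $\|P_*\theta\|\le r$, and (ii) $Wv$, for any $v\in\cD_*^\perp$ with $\|v\|\le r$.}

\smallskip
Rescale so that $r=1$. Take $A=\beta V+\theta\theta^\top$ with $\beta=\epsilon/32$, and with $\theta=0$ in case (ii). The rank-one term decreases $\omega$, and it divides $w_*$ by at most $\sqrt2$. It changes each $\Sigma_l$ by a matrix of rank and norm at most one. By \eqref{eq:weights}, both views are admissible at level $O(\Lambda)$.

For (i), put $v=P_*\theta$. Since $\|P_*AP_*\|\le2$, we have $\Sigma_*\succeq P_*/3\succeq vv^\top/3$. Since $P_*AP_*\succeq vv^\top$, we have $I-\Sigma_*\succeq vv^\top/2$. Lemma~\ref{lem:vector} therefore guesses $V^{1/2}v/\sqrt3$ in the primal view and $W^{1/2}v/\sqrt2$ in the dual view. These give $v=Vv+Wv$. For (ii), use $vv^\top\preceq Q_*\preceq I-\Sigma_*$ and the dual view.

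\medskip
\noindent\textbf{Move C.} \emph{Suppose that $*$ is $O(\Lambda)$-exposed. We can guess $W'\in\cK$ with $\|W'-P_*\|_F^2\le c_*/2+C_3\Lambda$. The constant $C_3$ does not depend on the constant in $O(\Lambda)$.}

\smallskip
We first guess a random-looking vector that is almost normal to $\cD_*$. Guess $r$ with $c_*+\Lambda\le r^2\le2(c_*+\Lambda)$. Let $g,g'$ be independent standard Gaussian vectors. The algorithm draws $g$, while $g'$ occurs only in the analysis. Put
\[
v=Q_*Wg',\qquad \theta^\circ=Q_*(Vg+Wv).
\]
Since $Q_*W=-Q_*X_*$ and $P_*V=P_*X_*$, both $\|v\|$ and $\|P_*Vg\|$ are at most $5r$ with probability at least $0.9$. With $M=Q_*WQ_*$, the covariance of $\theta^\circ$ has norm at most $2$ and equals
\[
Q_*V^2Q_*+M(Q_*W^2Q_*)M\succeq(Q_*-M)^2+M^4\succeq Q_*/16.
\]
Hence $\E\|P_l\theta^\circ\|^2\ge\|P_l-P_*\|_F^2/32$. By \eqref{eq:gauss}, with probability at least $0.9$ we have $\|P_l-P_*\|_F\le C(\|P_l\theta^\circ\|+\sqrt\Lambda)$ for all $l$.

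Let $\alpha<1$ be a constant. By Move B(ii), guess $\theta_0$ within $\alpha r$ of $Vg+Wv$. Then $\|P_*\theta_0\|\le11r$. By Move B(i), guess $P_*\theta_0$ within $\alpha r$ and subtract it from $\theta_0$. The result $\theta$ is within $2\alpha r$ of $\theta^\circ$, so
\begin{equation}\label{eq:theta}
\|P_*\theta\|\le2\alpha r,\qquad \|P_l-P_*\|_F\le C(\|P_l\theta\|+\alpha r+\sqrt\Lambda)\quad\text{for all }l.
\end{equation}

Put $t=\sqrt\Lambda/(\alpha r)$, $\phi=\cos(t\ip\theta x)$ and $a_l=\E_l\phi=\exp(-t^2\|P_l\theta\|^2/2)$. Then $a_*\ge L^{-2}$. With $\pi_l$ proportional to $a_l$,
\[
\frac{\sum_l\E_l\phi xx^\top}{\sum_l\E_l\phi}=\sum_l\pi_lP_l-t^2\sum_l\pi_lP_l\theta\theta^\top P_l.
\]
By \eqref{eq:ent}, $t^2\sum_l\pi_l\|P_l\theta\|^2\le6\Lambda$. So the second term has trace norm at most $6\Lambda$. By \eqref{eq:theta}, the first is within squared Frobenius distance $C(\alpha^2r^2+\Lambda)$ of $P_*$. Lemma~\ref{lem:query} estimates the ratio with an error $E$ such that $\|E\|+\|EY_0\|_F\le1/D$. Project the estimate onto $\cK$. By \eqref{eq:proj}, the result satisfies $\|W'-P_*\|_F^2\le C(\alpha^2r^2+\Lambda)$. Now take $\alpha$ to be a small absolute constant.

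\step{Step 7: Approaching one subspace}

To select among guesses we need an observable score. By \eqref{eq:linear}, the statistic $q(x)=\|W\|_F^2-d+2x^\top Vx$ has mean $c_l$ under $\Pr_l$. Estimate $\sum_l\Pr_l(q\le t)$ within $1/4$ for all integers $|t|\le CD$. Let $\score(W)$ be the least $t$ whose estimate exceeds $1/2$. Chebyshev's inequality shows that it exists and that
\begin{equation}\label{eq:up}
\score(W)\le c_l+C\|P_lVP_l\|_F+1\quad\text{for every }l.
\end{equation}
At $t=\score(W)$, some $l$ has $\Pr_l(q\le t)\ge1/(4L)$. Let $*$ minimize $c_l-\epsilon\Delta_l^2$. The lower tail in \eqref{eq:gauss} gives
\begin{equation}\label{eq:low}
\score(W)\ge c_l-C\Delta_l\sqrt\Lambda\ge c_*-\epsilon\Delta_*^2-C\Lambda/\epsilon.
\end{equation}

Start at $W=H_0$. In each round, list candidates from Moves A and C, and move to one with a smaller score. Stop if there is none. Scores are integers, so there are $O(D)$ rounds.

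If $\Delta_*^2\ge K_1\Lambda$, the correct candidate of Move A has $\|P_*(I-W')P_*\|_F\le5\Delta_*$. By \eqref{eq:up}, its score is at most $c_*-2\epsilon\Delta_*^2+C\Delta_*$, which is below \eqref{eq:low} for large $K_1$. If $\Delta_*^2<K_1\Lambda$ and $c_*\ge K_2\Lambda$ for a large constant $K_2$, the correct candidate of Move C has score at most $3c_*/4$, again below \eqref{eq:low}. So, except with probability $O(De^{-L})$, we stop with $c_*<K_2\Lambda$. The top-$d$ projector $H$ of $W$ is a nearest rank-$d$ projector to $W$. Hence $\|H-P_*\|_F^2\le4K_2\Lambda$.

\step{Step 8: Doubling}

For a rank-$d$ projector $H$ and a vector $u$, put $c_l=\|P_l-H\|_F^2$ and
\[
\cost(H,u)=\min_l\big(c_l+\|P_lu\|^2\big),\qquad \Psi=\sum_l\E_l\big[e^{-\|(I-H)x\|^2/2}\cos\ip ux\big].
\]
With $A=I-H$ we have $\Psi=\sum_lw_l\exp(-u^\top\Sigma_lu/2)$ and
\begin{equation}\label{eq:hard}
e^{-c_l/4}\le w_l\le e^{-c_l/8},\qquad P_l/2\preceq\Sigma_l\preceq P_l.
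\end{equation}
Therefore $e^{-\cost/2}\le\Psi\le Le^{-\cost/8}$. Let $K=\max\{12C_3,4K_2\}+1$ and $K'=4K+16$. The \emph{Fourier test} estimates $\Psi$ within $L^{-K/2}/4$, and accepts if the estimate is at least $L^{-K/2}/2$. It accepts every pair of cost at most $K\Lambda$, and rejects every pair of cost above $K'\Lambda$.

Suppose that $\cost(H,u)\le K'\Lambda$, with the minimum attained at $*$. Then $H\in\cK$, and $*$ is $O(\Lambda)$-exposed at $W=H$. By Move B(i), guess $v$ within $\sqrt\Lambda/2$ of $P_*u$. Next apply Move C a bounded number of times. The target stays $O(\Lambda)$-exposed, and $c_*$ falls to at most $3C_3\Lambda$. Let $H'$ be the top-$d$ projector of the result. Then
\[
\cost(H',2(u-v))\le12C_3\Lambda+\Lambda\le K\Lambda,\qquad \|v\|\le2\sqrt{K'\Lambda}.
\]
List such guesses, and keep any one that passes the test and obeys this bound on $\|v\|$. The new pair again has cost at most $K'\Lambda$, possibly with a different target. So the step can be repeated, and it fails with probability at most $e^{-L}$ each time.

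After $j$ rounds from $u_0$, we have $u=2^j(u_0-h)$ for some $h$ with $\|h\|\le r_0:=4\sqrt{K'\Lambda}$. Suppose that
\begin{equation}\label{eq:start}
\cost(H,u_0)\le K'\Lambda,\qquad \max_l\|P_l(u_0-h)\|\ge1/\poly\quad\text{whenever }\|h\|\le r_0.
\end{equation}
After $2L^5$ rounds, the numbers $m_l=\log\max\{\|P_lu\|,1\}$ satisfy $\min_lm_l\le L$ and $\max_lm_l\ge L+L^5$. A standard normal variable $g$ has $\Pr(|\log|g||>t)\le2e^{-t}$. Hence $s(x)=\log\max\{|\ip ux|,1\}$ is separating.

\step{Step 9: The starting vector}

We establish \eqref{eq:start}, with $H$ and $*$ from Step 7. Put $\lambda_0=L^{-30}$.

\emph{Case 1: $\lambda_{d+1}(\hat\Sigma)<\lambda_0$.} Then $\|P_l-H_0\|^2=\|Y_0P_l\|^2\le2\lambda_0$, so $\|P_l-P_{l'}\|\le3L^{-15}$. Take $u_0=Y_0g/(L^2\sqrt R)$ with $g$ standard Gaussian. By \eqref{eq:res} and Markov's inequality, all $\|P_lu_0\|\le1$ with probability $1-O(L^{-3})$. For every nonzero matrix $B$, we have $\Pr(\|Bg\|\le t\|B\|_F)\le\sqrt e\,t$. This is Markov's inequality for $\exp(-\|Bg\|^2/(2t^2\|B\|_F^2))$. So the pair in \eqref{eq:spread} has $\|(P_l-P_{l'})u_0\|\ge L^{-7}$ with probability $1-O(L^{-3})$. Then
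\[
\|(P_l-P_{l'})(u_0-h)\|\ge L^{-7}-3L^{-15}r_0\ge L^{-8},
\]
which gives \eqref{eq:start}.

\emph{Case 2: $\lambda_{d+1}(\hat\Sigma)\ge\lambda_0$.} Let $J$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue at least $\lambda_0$. Let $\Gamma$ project onto a $(d+1)$-dimensional subspace of the range of $J$ that contains the range of $JH$. Then $(I-\Gamma)H=(I-J)H$. From $P_l\preceq2\hat\Sigma$ we get
\[
\|P_l(I-J)P_l\|_F=\|(I-J)P_l(I-J)\|_F\le2\sqrt{\lambda_0R}\le1,\qquad \|(I-J)P_l\|_F^2\le2R.
\]
Replacing $P_l$ by $H$ and back gives $\|P_l(I-\Gamma)P_l\|_F\le1+4\sqrt{c_l}$ and $\|(I-\Gamma)P_l\|_F\le\sqrt{2R}+2\sqrt{c_l}$. Since $\Gamma$ has rank $d+1$,
\[
\|\Gamma Q_l\Gamma\|_F^2=1+\|P_l(I-\Gamma)P_l\|_F^2,\qquad \tr(\Gamma Q_l)=1+\|(I-\Gamma)P_l\|_F^2.
\]
So the dual view with this $\Gamma$ and $A=I-H$ has $\|S_l\|_F\le2+5\sqrt{c_l}$ and $\tr S_l\le\poly$. By \eqref{eq:hard}, it is admissible at level $O(\Lambda)$.

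The range of $\Gamma$ contains a unit vector $e\in\cD_*^\perp$, and $ee^\top\preceq S_*$. By Lemma~\ref{lem:vector}, followed by projection and normalization, we can guess a unit vector $\hat e$ in the range of $J$ with $2r_0\|P_*\hat e\|\le\sqrt\Lambda$. Then $u_0=2r_0\hat e$ has $\cost(H,u_0)\le K\Lambda$. List such guesses and keep any one that passes the test. For $\|h\|\le r_0$ we have $\|J(u_0-h)\|\ge r_0$ and $\|u_0-h\|\le3r_0$. Thus $\sum_l\|P_l(u_0-h)\|^2\ge(\lambda_0-9L^{-40})r_0^2$, which gives \eqref{eq:start}.

\step{Final Step: Counting the points}

A run makes fewer than $L$ cuts, and each fails with probability $O(L^{-3})$. So it succeeds with probability at least $1/2$ when its answers are valid. It makes $\poly$ calls to Lemmas~\ref{lem:query} and \ref{lem:pca}. All exponents are now absolute constants, and we can fix $L_0$.

Assign the points independently and uniformly to $\poly$ batches, with separate batches for each of the at most $L$ subspaces to be found. For each of these stages make $\lceil\log_2(2L/\delta)\rceil$ runs with independent random choices. The $j$th call of every run uses the $j$th batch of the stage. That call depends only on earlier batches, so the lemmas apply. With $\delta'=\delta^2/\poly$, all answers are valid with probability at least $1-\delta/2$.

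For the analysis, replace any invalid answer by a valid one. Given the data and the earlier stages, the runs of a stage are then independent, and each succeeds with probability at least $1/2$. So every stage has a successful run with probability at least $1-\delta/2$, and Step 1 recognizes it. The batches are large enough when $n\ge\poly\cdot(d+\log(1/\delta))$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

Let $t=\log(N/\delta)$ and $m=\lceil C_0L^4t^3\gamma^{-2}\rceil$ for a large constant $C_0$. If $d\le m$, Theorem~\ref{thm:main} applies. Otherwise run PC. Fix a pair $i\ne j$. With suitable constants, the events below hold together with probability at least $1-\delta/N^2$.

Each of $\mathcal R$ and $\mathcal S$ contains at least $m/(2L)$ points of every subspace. Let $Y$ have columns $y_r$, $r\in\mathcal R$. Since $m<d$, the columns from one subspace form a matrix of norm at most $C$. Hence $\|Y\|^2\le CL$. The mean profile on $\cD_l$ is $\mu_l=(\|P_ly_r\|^2)_{r\in\mathcal R}$. For $l'\ne l$, the coordinates of $\mu_l-\mu_{l'}$ with $y_r\in\cD_l$ are independent, lie in $[0,1]$, and have mean at least $\gamma$. The Chernoff and Cauchy--Schwarz inequalities give
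\[
\|\mu_l-\mu_{l'}\|\ge\sigma:=\gamma\sqrt{m/(8L)}\ge\sqrt{C_0/8}\,(Lt)^{3/2}.
\]

Condition on $Y$. For a unit vector $a$, $\ip a{\psi(x)}=x^\top Y\operatorname{diag}(a)Y^\top x$ is a quadratic form of Frobenius norm at most $CL$. Write the matrix of profiles of $\mathcal S$ as $M+E$, where the columns of $M$ are the means. The columns of $E$ are independent, with covariance at most $CL^2I$, and all its entries are at most $Ct$ in absolute value. The matrix Bernstein inequality, applied after truncation, gives $\|E\|^2\le Cm(L^2+t^3)$.

Since $M$ has rank at most $L$, we have $\|(I-\Pi)M\|\le2\|E\|$. Each $\mu_l$ occurs at least $m/(2L)$ times in $M$, so $\|(I-\Pi)\mu_l\|\le C(Lt)^{3/2}$. The point $x_i$, say on $\cD_l$, is independent of $Y$ and $\Pi$. Applying \eqref{eq:gauss} to a basis of the range of $\Pi$ gives $\|\Pi(\psi(x_i)-\mu_l)\|\le CL^{3/2}t$. Thus $\|\Pi\psi(x_i)-\mu_l\|<\sigma/4$ for large $C_0$, and likewise for $j$. PC therefore decides the pair correctly. A union bound over pairs finishes the proof. \qed

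\subsection{Proof of Theorem \ref{thm:lower}}

Let $q=\lceil2\gamma d\rceil\le0.03d$ and $p=d+q$. Draw the two subspaces independently and uniformly. We have $1-\aff^2=(q-\tr(Q_1Q_2))/d$ and $\E\tr(Q_1Q_2)=q^2/p$. By Markov's inequality, $\aff^2\le1-\gamma$ with probability at least $0.9$.

Reveal the labels of $k=n-1$ points on each subspace. Given these points, the two remaining ones are independent, with laws $\nu_1$ and $\nu_2$. Let $\cU$ be the span of the revealed points of $\cD_1$. Both $\nu_1$ and the uniform law on the sphere of $\R^p$ are invariant under orthogonal maps that preserve $\cU$. Under them, the squared norm of the projection onto $\cU$ has law $\mathrm{Beta}(k/2,s)$, with $s=(d-k)/2$ and $s=(p-k)/2$ respectively. The Fisher information of this family in $s$ is
\[
\sum_{i\ge0}\big[(s+i)^{-2}-(s+k/2+i)^{-2}\big]\le Ck/s^2.
\]
Integrating its square root shows that $\nu_1$ is within total variation distance $Cq\sqrt k/d\le C\sqrt k(2\gamma+1/d)$ of the uniform law. This is at most $1/40$ for small $c$, and the same holds for $\nu_2$.

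So $\nu_1\otimes\nu_2$ and $\nu_2\otimes\nu_1$ are within distance $0.1$. Any rule mislabels the last two points with probability at least $0.45$. After discarding the event $\aff^2>1-\gamma$, some fixed pair of subspaces has failure probability at least $0.35$. \qed

\subsection{Proof of Lemma \ref{lem:query}}

Put $\tilde x=(1,x)$. Let $|f(x,z)|\le1$ and $\eta=1/\poly$. For every subspace, active or not,
\begin{equation}\label{eq:conc}
\Big\|\frac1b\sum_{x_i\in\cD_l}f(x_i,z_i)\tilde x_i\tilde x_i^\top-\E_lf\tilde x\tilde x^\top\Big\|\le\eta
\end{equation}
with the required probability. The sum is over the batch, and the $z_i$ are fresh Gaussian vectors. Indeed, the number of terms is $(1\pm\eta/2)b$ by the Chernoff bound. Each quadratic form of a term is sub-exponential with bounded norm. So Bernstein's inequality and a net in dimension $d+1$ apply.

Let $M=\poly$. Keep a point if $x\in\Omega$, $|\phi|\le M$ and, when $Y_0$ is given, $\|Y_0x\|\le M$. Output the blocks of $b^{-1}\sum\phi\tilde x\tilde x^\top$, summed over the kept points. An active point is discarded with probability $q\le e^{-L}+\poly/M$. By H\"older's inequality the bias is at most $C(\E_l|\phi|^{4/3})^{3/4}q^{1/8}$. By \eqref{eq:conc} the sampling error is at most $M\eta$. The total error $E_l$ of an active component in the block $xx^\top$ satisfies $E_l=E_lP_l$, so $\|E_lY_0\|_F\le\|E_l\|\,\|P_lY_0\|_F$.

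For the inactive points in $\Omega$, \eqref{eq:conc} with $f=1_\Omega$ gives $\|b^{-1}\sum\tilde x\tilde x^\top\|\le L(\eta+Ce^{-L/2})\le2L\eta$. In particular there are at most $2L\eta b$ of them. Their contribution has operator norm at most $2ML\eta$. After multiplication by $Y_0$ it has Frobenius norm at most $2M^2L\eta$. Choose first $M$ and then $\eta$. \qed

\subsection{Proof of Lemma \ref{lem:pca}}

Let $\eta=\min\{\xi,1\}/(100L)$, and take $\nu=1/\poly$ small enough, with $\nu b$ an integer. Call the inactive points of the batch that lie in $\Omega$ \emph{bad}. With the required probability the following hold.
\begin{itemize}
\item The bound \eqref{eq:conc} holds with $f=1$.
\item At most $\nu b$ points are bad, and at most $\nu b$ active points lie outside $\Omega$.
\item Every set of at most $10\nu b$ points has $\|\sum xx^\top\|\le\eta b$.
\end{itemize}
For the last item, the Gaussian operator norm bound and a union bound over subsets, within each subspace, give $CL(d+\nu b\log(e/\nu)+\log(L/\delta'))$.

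Start with the points in $\Omega$ and repeat the following $9\nu b$ times. Form $\hat\Sigma=b^{-1}\sum xx^\top$ over the current set, and let $H$ be its top-$d$ projector. Stop if its residual $R$ is zero. Otherwise delete one point, chosen with probability proportional to $\|(I-H)x\|^2$. Output the final $\hat\Sigma$.

The first two conclusions hold at every step. For the second, note that the missing points of $\cD_l$ have $\sum xx^\top\preceq\eta bP_l$. Deleting a point never increases $R$, so it suffices to bound $R$ at one step.

If bad points carried more than a quarter of the residual at every step, we would delete more than $\nu b$ of them with probability $1-e^{-c\nu b}$, which is impossible. So, with that probability, there is a step at which they carry at most a quarter. Fix an active index $*$. At that step, the optimality of $H$ gives
\[
bR\le\sum\|Q_*x\|^2\le2b\sum_l\|Q_*P_l\|_F^2+2\cdot\frac{bR}4+2\eta b\|H-P_*\|_F^2.
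\]
The first term bounds the active points and is at most $bL\,\diam^2$. The other two bound the bad points. As in \eqref{eq:res}, $\|H-P_*\|_F^2\le4R$. Hence $R\le3L\,\diam^2$. \qed

\subsection{Proof of Lemma \ref{lem:density}}

\emph{Polynomials.} For real polynomials on $\R^p$, use the inner product $\ip fg=\sum_\alpha\alpha!f_\alpha g_\alpha$. It equals $\E f(\zeta_0)\overline{g(\zeta_0)}$ for a standard complex Gaussian vector $\zeta_0$. The norm of a form of degree $j$ is $\sqrt{j!}$ times the Frobenius norm of its symmetric tensor. Symmetrization is a contraction, so forms satisfy
\begin{equation}\label{eq:prod}
\|fg\|\le2^{(\deg f+\deg g)/2}\|f\|\,\|g\|.
\end{equation}
Let $h_{l,j}(y)=(y^\top T_ly/2)^j/j!$ and $f_j=\sum_lw_lh_{l,j}$. The Gaussian moment generating function shows that a form $f$ of degree $2j$ has mean $\ip f{h_{l,j}}$ under $\cN(0,T_l)$. Diagonalizing $T_l$ gives, for $0\le s\le4$,
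\[
\sum_js^j\|h_{l,j}\|^2=\det(I-sT_l^2)^{-1/2}\le e^{s\|T_l\|_F^2}.
\]
With $s=4$ and \eqref{eq:norm}, we get
\begin{equation}\label{eq:h}
\|h_{l,j}\|\le2^{-j}e^{2\|T_l\|_F^2},\qquad w_l\|h_{l,j}\|\le2^{-j}\sqrt{w_l},\qquad \|f_j\|\le2^{-j}L.
\end{equation}
Let the integer $k$ be a large constant multiple of $\Lambda$, so that $e^{O(k)}=\poly$. Call $l$ \emph{heavy} if $w_l\ge e^{-k}$. A heavy $l$ has $\|T_l\|_F^2\le k$. Taking $s=j/k$ gives $\|h_{l,j}\|\le(ek/j)^{j/2}$ for $1\le j\le k$, and this bound increases with $j$.

\smallskip
\emph{Measuring a moment.} Let $f$ be a form of degree $2j\le4k$ with $\|f\|\le\poly$. We show how to estimate $\ip f{f_j}$. Set $\zeta=\sqrt\rho\,\Gamma x$ in the primal view, and $\zeta=\sqrt\rho\,\Gamma(z+\mathrm ix)$ in the dual view. When $x\sim\cN(0,\Sigma_l)$, we can write $\zeta=g+\zeta'$. Here $g\sim\cN(0,T_l)$, and $\zeta'$ is an independent circular complex Gaussian vector with covariance at most $I$. In the primal view $\zeta'=0$. In the dual view, split $z$ into independent parts with covariances $I-\Sigma_l$ and $\Sigma_l$.

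Averaging over $\zeta'$ turns $f(\zeta)$ into $f(g)$. Hence $\sum_l\E_l\omega f(\zeta)=\ip f{f_j}$. Adding circular noise can only increase the second moment. So \eqref{eq:prod} and \eqref{eq:h} give
\[
\E|f(\zeta)|^2\le\E|f(g+\zeta_0)|^2=\sum_\alpha\frac{\E(\partial^\alpha f(g))^2}{\alpha!}\le4^je^{2\|T_l\|_F^2}\sum_\alpha\frac{\|\partial^\alpha f\|^2}{\alpha!}=16^je^{2\|T_l\|_F^2}\|f\|^2.
\]
By \eqref{eq:norm}, $\E_l\omega|f(\zeta)|^2\le\poly$. H\"older's inequality then gives
\[
\E_l|\omega f(\zeta)|^{4/3}\le(\E_l\omega^2)^{1/3}(\E_l\omega|f(\zeta)|^2)^{2/3}\le\poly.
\]
Lemma~\ref{lem:query}, with $\phi=\operatorname{Re}\omega f(\zeta)$, estimates $\ip f{f_j}$ to any accuracy $1/\poly$.

\smallskip
\emph{Small spaces of forms.} Let $\varepsilon=e^{-O(k)}$, to be chosen below. For $j\le k$ we construct a space $\cW_j$ of forms of degree $2j$, of dimension $\poly$. Let $e_j$ be the largest distance from $h_{l,j}$ to $\cW_j$ over heavy $l$. The space $\cW_0$ consists of the constants.

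For $j=1$, Lemma~\ref{lem:query} with $\phi=\omega$ estimates $\sum_lw_lT_l$ within $\eta$ in operator norm. Let $\Pi$ project onto the eigenvectors of the estimate with eigenvalue above $2\eta$. Its rank is at most $\sum_l\tr T_l/\eta$. For heavy $l$ we have $\|(I-\Pi)T_l(I-\Pi)\|\le3\eta e^k$. Therefore
\[
\|T_l-\Pi T_l\Pi\|_F^2\le2\|T_l(I-\Pi)\|_F^2\le6\eta e^k\tr T_l.
\]
Let $\cW_1$ consist of the quadratic forms in $\Pi y$. A suitable $\eta=1/\poly$ gives $e_1\le\varepsilon$.

For $j\ge2$, put $i=\lfloor j/2\rfloor$ and $i'=j-i$. Let $\cU_j$ be the span of the products of $\cW_i$ and $\cW_{i'}$. We have $h_{l,j}=h_{l,i}h_{l,i'}/\binom ji$. Replace the two factors by their projections. By \eqref{eq:prod}, for heavy $l$ the resulting element of $\cU_j$ is within $2(4ek/j)^{j/2}\max\{e_i,e_{i'}\}$ of $h_{l,j}$.

We now prune $\cU_j$. On forms of degree $2j$, consider
\[
M(f,f')=\ip{ff'}{f_{2j}}=\sum_lw_l\,\E_{g\sim\cN(0,T_l)}f(g)f'(g).
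\]
This is positive semidefinite, and Jensen's inequality gives $M(f,f)\ge w_l\ip f{h_{l,j}}^2$. In the orthonormal basis $y^\alpha/\sqrt{\alpha!}$, Vandermonde's identity shows that its squared Hilbert--Schmidt norm is $\binom{4j}{2j}\|f_{2j}\|^2$. By \eqref{eq:h} this is at most $L^2$.

Put $\varepsilon'=\varepsilon^2e^{-k}/2$. Estimate $M$ on $\cU_j$ entry by entry, within $\varepsilon'/2$ in operator norm. Let $\cW_j$ be spanned by the eigenvectors of the estimate with eigenvalue above $\varepsilon'$. Then $\dim\cW_j\le4L^2/\varepsilon'^2$, a bound that does not grow with $j$. Every unit $f\in\cU_j$ orthogonal to $\cW_j$ has $M(f,f)\le2\varepsilon'$, and so $|\ip f{h_{l,j}}|\le\varepsilon$ for heavy $l$. Thus pruning adds at most $\varepsilon$ to the distance.

This step needs an orthonormal basis of $\cU_j$. The space is spanned by $\poly$ products of earlier basis elements. We estimate their Gram matrix by sampling $\zeta_0$, which uses no data. By \eqref{eq:prod} the variances are $e^{O(k)}$, so any accuracy and failure probability $1/\poly$ can be reached. The approximation to $h_{l,j}$ above has a coefficient vector of norm $e^{O(k)}$. We may therefore discard the eigenvectors of the Gram matrix below a threshold $\varepsilon^2e^{-O(k)}$, at a cost of $\varepsilon$. Normalizing the others gives a basis whose Gram matrix is within any prescribed $1/\poly$ of the identity. Treating this basis as orthonormal costs at most another $\varepsilon$. All basis elements are computed by one circuit of size polynomial in $p$ and $L$.

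Altogether,
\[
e_j\le2(4ek/j)^{j/2}\max\{e_i,e_{i'}\}+3\varepsilon.
\]
After $r$ halvings the index is at most $\lceil k/2^r\rceil$. So the logarithms of the factors along the recursion sum to at most $C\log k+Ck\sum_r(r+1)2^{-r}\le Ck$. Hence $e_j\le e^{Ck}\varepsilon$ with $C$ absolute. Choose $\varepsilon$ so that every $e_j\le e^{-k}$.

\smallskip
\emph{Evaluation.} For $j\le k$, estimate the projection of $f_j$ onto $\cW_j$ and call the result $\hat f_j$. Using \eqref{eq:h} for the indices that are not heavy, we get $\|\hat f_j-f_j\|\le3Le^{-k/2}$. Put $\hat f=\sum_{j\le k}\hat f_j$.

The map $f\mapsto\E_zf(\,\cdot+\mathrm iz)$ sends monomials to Hermite polynomials. It is an isometry into $L^2(\cN(0,I))$ and commutes with derivatives. The image of $f$ has the same mean under $\cN(0,I+T_l)$ as $f$ has under $\cN(0,T_l)$. So the map sends $\sum_jh_{l,j}$ to $p_l$, and $\sum_jf_j$ to $F$. Taking the gradient or the Hessian multiplies the norm of a form of degree $2j$ by at most $2j$. With \eqref{eq:h} for $j>k$, it follows that $\E_z\hat f(a+\mathrm iz)$ approximates $F(a)$, together with its first two derivatives, with mean square error $Ck^3L^2e^{-k}$.

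Finally, replace $\E_z$ by an average over $\poly$ samples. The terms and their derivatives have mean square $e^{O(k)}$, because $(a+\mathrm iz)/\sqrt2$ is standard complex Gaussian. Markov's inequality finishes the proof when $k/\Lambda$ is large enough. \qed

\subsection{Proof of Lemma \ref{lem:vector}}\label{sec:decode}

We begin with observations that also serve for Lemma~\ref{lem:matrix}. Normalize as in \eqref{eq:norm}, so that $\|T_*\|_F^2\le\kappa\Lambda$. Put $B_l=T_l(I+T_l)^{-1}$ and $\pi_l=w_lp_l(a)/F(a)$. Then $\frac45T_l\preceq B_l\preceq T_l$ and $\|T_l-B_l\|_1\le\|T_l\|_F^2$. Direct computation gives
\begin{gather}
\big|\log p_l(a)-\tfrac12(a^\top B_la-\tr B_l)\big|\le\tfrac14\|T_l\|_F^2,\label{eq:logp}\\
\frac{\nabla F}F=\sum_l\pi_lB_la,\qquad \frac{\nabla^2F}F=\sum_l\pi_l(B_l+B_laa^\top B_l).\label{eq:der}
\end{gather}
Write $\bar t=\sum_l\pi_l\|T_l\|_F^2$.

The algorithm draws $a\sim\cN(0,I)$. We analyze instead a \emph{planted} law whose density with respect to $\cN(0,I)$ has second moment at most $\poly$. By Cauchy--Schwarz, an event of planted probability at least $1/2$ has true probability at least $1/\poly$. On the events below, $F(a)\ge w_*p_*(a)\ge1/\poly$, and the ratio we use has norm at most $\poly$. So Lemma~\ref{lem:density}, with $\xi$ far below these quantities, computes that ratio within $1/\poly$ on an event of probability $1/\poly$.

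Now let $\Theta=O(\Lambda)$, so that $\rho$ is bounded below. Let $e$ be a unit vector with $e^\top S_*e\ge\alpha^2/4$. We first guess a unit vector with constant correlation with $e$. Put $s_l=e^\top B_le$ and $\bar s=\sum_l\pi_ls_l$. Note that $s_*\ge\rho\alpha^2/5$. Plant $a=z+\lambda e$, where $\lambda$ is a large constant multiple of $\sqrt\Lambda$. The second moment of this density is $e^{\lambda^2}$. By \eqref{eq:gauss} and \eqref{eq:logp}, with probability at least $1/2$, for all $l$,
\[
|e^\top B_lz|\le C\sqrt\Lambda,\quad \|B_lz\|\le\|T_l\|_F+C\sqrt\Lambda,\quad \big|\log p_l(a)-\tfrac{\lambda^2}2s_l\big|\le\|T_l\|_F^2+C\lambda\sqrt\Lambda.
\]
Apply \eqref{eq:ent} to the numbers $w_lp_l(a)$, and use \eqref{eq:norm}. This gives
\[
15\bar t+\tfrac{\lambda^2}2(s_*-\bar s)\le C\kappa\lambda\sqrt\Lambda.
\]
For large $\lambda/\sqrt\Lambda$, it follows that $\bar s\ge s_*/2$ and $\bar t\le\lambda^2$. By \eqref{eq:der}, $\ip e{\nabla F/F}\ge\lambda s_*/4$ and $\|\nabla F/F\|\le3\lambda$. So the normalized estimate of the gradient has inner product at least $s_*/13$ with $e$.

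To approximate $v$, grow a subspace greedily from $\{0\}$. Let $r$ be the component of $v$ orthogonal to the current subspace. If $\|r\|>\alpha/2$, then $e=r/\|r\|$ has $e^\top S_*e\ge\ip ev^2=\|r\|^2\ge\alpha^2/4$. Adding the guessed vector shrinks $\|r\|$ by a constant factor. After a bounded number of guesses, $v$ is within $\alpha/2$ of a known subspace of bounded dimension. Since $\|v\|\le1$, a random point of the unit ball of that subspace is within $\alpha$ of $v$ with constant probability. \qed

\subsection{Proof of Lemma \ref{lem:matrix}}

We keep the notation of Section~\ref{sec:decode}. Let $\lambda\ge1$ be a large absolute constant, and take $C_1$ so large that $\lambda\rho\le1/2$. Plant $a=(I+\lambda\rho Z)^{1/2}z$. The second moment of this density is
\[
\det(I-\lambda^2\rho^2Z^2)^{-1/2}\le e^{\lambda^2\rho^2\Theta}\le L^{\lambda^2}.
\]
The mean of $a^\top B_la-\tr B_l$ is $\lambda\rho\ip Z{B_l}$, which is within $\frac12\|T_l\|_F^2$ of $\lambda\rho^2\ip Z{S_l}$. By \eqref{eq:gauss} and \eqref{eq:logp}, with probability at least $1/2$, for all $l$,
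\[
\|B_la\|^2\le C(\|T_l\|_F^2+\Lambda),\qquad \big|\log p_l(a)-\tfrac{\lambda\rho^2}2\ip Z{S_l}\big|\le\|T_l\|_F^2+C\Lambda.
\]
Put $\bar S=\sum_l\pi_lS_l$. As before, \eqref{eq:ent} and \eqref{eq:norm} give
\begin{equation}\label{eq:last}
15\bar t+\tfrac{\lambda\rho^2}2\ip Z{S_*-\bar S}\le C\Lambda,
\end{equation}
where $C$ does not depend on $\lambda$. Since $\rho^2=\Lambda/(16\Theta)$, we get $\ip Z{S_*-\bar S}\le32C\Theta/\lambda$. Choose $\lambda$ so that this is at most $\Theta/800$.

By Cauchy--Schwarz, $\rho^2|\ip Z{S_*-\bar S}|\le\sqrt\Lambda(\sqrt\Lambda+\sqrt{\bar t})$. So \eqref{eq:last} also gives $\bar t\le C\lambda^2\Lambda$, and $\|\bar S\|_F^2\le\bar t/\rho^2\le C\lambda^2\Theta$. By \eqref{eq:der},
\[
\frac{\nabla^2F(a)}{\rho F(a)}=\bar S+E,\qquad \|E\|_1\le\frac{C(\bar t+\Lambda)}{\rho}\le C\lambda^2\sqrt{\Lambda\Theta}.
\]
Output a symmetric estimate of this ratio with Frobenius error at most $1$. Let $S$ be $\bar S$ plus that error. The three bounds follow for large $C_1$. \qed

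\end{document}
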